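# The Best Guarantee of Risk Scheduling over Markov Policies Is the Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient for the Conditional Value at Risk (CVaR) is often trained with a schedule of risk levels. Greenberg et al. (2022) introduced the *soft risk* schedule and left its optimal design open. We determine how much any schedule can guarantee. Our setting is finite-horizon MDPs with finitely many states, actions and rewards, and tabular softmax Markov policies trained with exact gradients from the uniform policy. If some policy attains a return distribution $X$ or better, then the CVaR reached by the best schedule is, in the worst case, exactly the Entropic Value-at-Risk of $X$. The impossibility side holds for every adaptive sequence of increasing utilities. For returns in $[0,1]$ and risk level $\alpha\to0$, it gives MDPs whose optimal CVaR tends to 1 while the CVaR under every schedule tends to 0. The matching schedule may visit levels *below* the target, and this is necessary: for returns in $[0,1]$, schedules that never do so guarantee exactly as much as risk-neutral training.

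## 1 Introduction

When a rare bad episode is costly, a reinforcement learning (RL) agent should be judged by the lower tail of its return. The usual criterion is $\mathrm{CVaR}_\alpha$, the mean of the worst $\alpha$-fraction of returns. Its policy gradient (CVaR-PG, Tamar et al., 2015) learns only from that fraction.

Greenberg et al. (2022) showed that a flat tail can freeze this gradient, which they call *blindness to success*. Their algorithm CeSoR therefore trains at a level $\alpha'$ that decreases from 1 to $\alpha$. They describe this schedule as a heuristic, and list optimal risk scheduling as future work. We ask what would be gained by solving that design problem perfectly, with a scheduler that knows the MDP and may choose any level at any step.

**An illustrative example – the Side-Door Corridor.** Let $\alpha=1\%$. An agent walks down a long corridor and may exit at every step.

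- Exiting pays $Y$, which is 1 with probability 1% and 7 otherwise. Exits in the second half are very slightly worse.
- Reaching the end pays $X$, which is 0 with probability 0.5% and 6 otherwise.
- In a tiny fraction of episodes, the agent enters through a side door at the midpoint, with a bonus $Z\in\{0,\dots,6\}$, where $\mathbb P(Z=j)\propto2^j$.

Since $\mathrm{CVaR}_\alpha(X)=3$ and $\mathrm{CVaR}_\alpha(Y)=1$, the agent should walk to the end. However, almost all of its experience in the second half comes from the side door, and $Y+Z$ is at least as good as $X+Z$ at *every* quantile. At every risk level, the agent is thus pushed to exit in the second half, and consequently in the first half too. We call this *blindness to safety*.

The reason is that a Markov policy evaluates an action together with the noise of the rewards that came before it. Exponential utilities are unaffected by such noise, and their rankings turn out to be all that a scheduler can rely on. The CVaR bound that they certify is the Entropic Value-at-Risk (EVaR).

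**Contribution:** For tabular softmax Markov policies with exact gradients (Section 2), we prove the following.

1. For returns in $[0,1]$, soft schedules have no better worst-case guarantee than risk-neutral PG (Section 3.1).
2. For every finitely supported return distribution, no schedule of levels, thresholds or increasing utilities guarantees more than its EVaR. For small $\alpha$, the loss can be almost the whole range of returns (Section 3.2).
3. The latter limit extends, with high probability, to sampled CeSoR updates with square-summable step sizes and bounded, unclipped importance weights (Section 3.3).
4. In every MDP, a non-monotone schedule of levels approaches or exceeds the optimal EVaR, so the limit is exact (Section 4).

### 1.1 Related Work

Blindness to success has also been addressed by mixture policies (Luo et al., 2024), return capping (Mead et al., 2025) and quantile gradients (Luo and Delage, 2026). Mead et al. remark that annealing may get stuck at the risk-neutral policy; Proposition 1 quantifies this remark. Jeong and Hong (2026) anneal the level in optimal stopping, and prove stationarity at a fixed level. Suboptimal local optima are known for nested risk measures (Huang et al., 2021) and robust MDPs (Kitamura et al., 2026). Such examples concern one fixed objective, and do not exclude an escape by changing it. Ours defeat all increasing utilities at once.

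EVaR is due to Ahmadi-Javid (2012). Exponential utility admits dynamic programming (Howard and Matheson, 1972), and Marthe et al. (2023) showed that essentially only exponential and linear utilities do. This motivates EVaR as a tractable substitute for CVaR (Hau et al., 2023; Marthe et al., 2025). We show that, in the worst case, scheduled optimization of CVaR itself guarantees no more than the substitute.

We borrow two tools. First, independent noise can create stochastic dominance (Pomatto et al., 2020), and for bounded noise this is governed by exponential moments (Mu et al., 2024). We obtain the lattice version that we need from a theorem of Pólya (1928). Second, our convergence proof adapts the asymptotic softmax analysis of Agarwal et al. (2021), who also use long chains as hard instances for PG.

## 2 Problem Formulation

An MDP has finitely many states, actions and reward values. No state can be visited twice in an episode; a finite-horizon problem takes this form once time is included in the state. The return $R$ is the sum of the rewards, and $R^\pi$ denotes the return of a Markov policy $\pi$. We train $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ from $\theta_0=0$.

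Fix $\alpha\in(0,1)$. For a random variable $X$ with CDF $F_X$ and quantiles $q_\beta(X)=\min\{x:F_X(x)\ge\beta\}$, let

$$\mathrm{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha q_\beta(X)\,d\beta,\qquad \mathrm{EVaR}_\alpha(X)=\sup_{\lambda>0}\,-\frac1\lambda\ln\frac{\mathbb E e^{-\lambda X}}{\alpha}.$$

Both are monotone under first-order stochastic dominance, and commute with increasing affine maps. Jensen's inequality on the tail gives $\mathrm{EVaR}_\alpha\le\mathrm{CVaR}_\alpha$. The objective is $J_\alpha(\pi)=\mathrm{CVaR}_\alpha(R^\pi)$.

**Schedules:** A *schedule* is a sequence of levels $\alpha_m\in(0,1]$ and step sizes $\eta_m>0$. Exact CVaR-PG then follows

$$\theta_{m+1}=\theta_m+\frac{\eta_m}{\alpha_m}\nabla_\theta\,\mathbb E_\theta[\min(R,b_m)]\Big|_{\theta=\theta_m},\qquad b_m=q_{\alpha_m}(R^{\pi_{\theta_m}}).\tag{1}$$

The schedule is *soft* if $\alpha_m\ge\alpha$ for all $m$. More generally, a *monotone run* follows

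$$\theta_{m+1}=\theta_m+\nabla_\theta\,\mathbb E_\theta[u_m(R)]\Big|_{\theta=\theta_m},\tag{2}$$

where each $u_m$ is an arbitrary nondecreasing function, which may depend on the MDP and on the past. This includes (1), as well as PG with any schedule of return caps.

**Guarantees:** An MDP *offers* $X$ if some $R^\pi$ first-order dominates $X$. The best guarantee of scheduling is

$$\mathcal G(X)=\inf_{\text{MDP offering }X}\ \sup_{\text{schedule}}\ \sup_m\ J_\alpha(\pi_{\theta_m}).$$

Note that the schedule is chosen after the MDP, and is credited with its best iterate. For $X$ in $[0,1]$, we define $\mathcal G_{\rm soft}(X)$ likewise, using soft schedules and MDPs with returns in $[0,1]$.

## 3 Limitations of Risk Scheduling

### 3.1 Soft Risk

A return $X$ in $[0,1]$ satisfies $\mathbb EX\le\alpha\,\mathrm{CVaR}_\alpha(X)+1-\alpha$. Its mean alone therefore certifies

$$\mathrm{CVaR}_\alpha(X)\ \ge\ \rho_\alpha(X):=\max\Big(0,\ 1-\frac{1-\mathbb EX}{\alpha}\Big).$$

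**Proposition 1** (Soft risk). *For every finitely supported $X$ in $[0,1]$, we have $\mathcal G_{\rm soft}(X)\le\rho_\alpha(X)$.*

*Proof sketch (see the full proof in Appendix A).* Place $X$ behind a lottery that has a higher mean and loses with probability below $\alpha$. Every soft quantile then equals the top return, so every update is risk-neutral. ∎

For example, an MDP may offer a sure return of $1-\alpha$, while every soft schedule stays near CVaR 0.

### 3.2 Blindness to Safety

We now allow all monotone runs.

**Definition 1** (Ceiling). An MDP has *ceiling* $v$ if every monotone run satisfies $J_\alpha(\pi_{\theta_m})\le v$ for all $m$.

For laws $X,Y$ on $\{0,\dots,M\}$ and $Z$ on $\{0,\dots,N\}$, write

$$D_{Y,X}(z)=\sum_{t=0}^{M-1}\big(F_X(t)-F_Y(t)\big)z^t,\qquad G_Z(z)=\mathbb E z^Z.$$

For independent $Z$, the coefficient of $z^t$ in $G_ZD_{Y,X}$ is $F_{X+Z}(t)-F_{Y+Z}(t)$.

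**Definition 2** (Masking). $Y$ *masks* $X$, written $Y\succ_NX$, if for some $Z$ on $\{0,\dots,N\}$ the coefficients of $z^0,\dots,z^{M+N-1}$ in $G_ZD_{Y,X}$ are all strictly positive.

Any chain of maskings can be built into an MDP whose decision states have two actions, *go* and *exit*. Denote the log-odds by $x_s=\theta(s,\text{go})-\theta(s,\text{exit})$.

**Lemma 1** (Side-Door Corridor). *Let $Y_1\succ_N\dots\succ_NY_k$ be laws on $\{0,\dots,M\}$, with $k\ge2$. Let $\delta\in(0,1)$ and $B\ge0$. There is an MDP with returns in $\{0,\dots,M+N\}$ that offers $Y_k$, such that whenever $\max_sx_s\le B$:*

1. *the law of $R$ is within total variation $\delta$ of $Y_1$;*
2. *$\partial\,\mathbb E[u(R)]/\partial x_s\le0$ for every decision state $s$ and every nondecreasing $u$.*

*This MDP has ceiling $\mathrm{CVaR}_\alpha(Y_1)+(M+N)\delta/\alpha$.*

*Proof sketch (see the full proof in Appendix B).* Each link of the chain gets a long corridor segment, with a side door that supplies the masking noise. Traffic from earlier segments is negligible next to traffic from this door. ∎

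**Theorem 1** (EVaR ceiling). *For every finitely supported $X$ and $\varepsilon>0$, there is an MDP with at most two actions per state that offers $X$ and has ceiling $\mathrm{EVaR}_\alpha(X)+\varepsilon$.*

*Proof sketch (see the full proof in Appendix C).* Let $Y$ equal $y$ with probability $\alpha$, and a large prize otherwise. If $y>\mathrm{EVaR}_\alpha(X)$, then $D_{Y,X}$ is positive on $[0,\infty)$. By Pólya's theorem, $Y$ masks $X$ with binomial noise. ∎

The range of returns in Theorem 1 may be much larger than that of $X$. The loss remains severe when the range is normalized.

**Theorem 2** (Bounded returns). *There are MDPs with returns in $[0,1]$ and at most two actions per state, with the following properties.*

*(a) For each $\alpha\le1/4$: $\max_\pi J_\alpha(\pi)\ge1/5$, and the ceiling is $1/\log_2(1/\alpha)$.*

*(b) For each integer $n\ge2$ and $\alpha\le9^{-n^2}$: $\max_\pi J_\alpha(\pi)\ge1-3/n$, and the ceiling is $1/n$.*

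*Proof sketch (see the full proof in Appendix D).* Part (a) generalizes the example of Section 1. Part (b) splits the masking into many small steps, each requiring noise of range only 1. ∎

### 3.3 Sampled Gradients and the Cross Entropy Method

Lemma 1 controls the sign of every coordinate of the gradient. The ceilings therefore also hold for optimizers that preserve these signs, such as Adam with exact gradients. They survive sampling noise as well.

**Proposition 2** (Sampling). *Fix $\zeta>0$. After lengthening the corridor, the ceilings of Theorems 1 and 2 hold with probability at least $1-\zeta$, simultaneously for all $m$, in each of the following cases.*

*(a) Martingale differences $\xi_m$ are added to (2), with a given finite bound on $\sum_m\mathbb E\|\xi_m\|^2$.*

*(b) The update is a gradient step with CeSoR's estimator (Greenberg et al., 2022, Eq. 6 and Algorithm 1). The step sizes are a given square-summable sequence, and the levels have a given positive lower bound. The context samplers preserve the original support, and their importance weights are unclipped and have a given upper bound.*

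The proof is in Appendix E. Within these conditions, the batch size, level and sampler may be chosen adaptively before each batch.

## 4 The Exponential Sweep Algorithm

We now match Theorem 1 using only CVaR-PG steps of constant size. An exponential utility is a positive combination of capped returns, so sweeping quickly through the risk levels reproduces its gradient.

Let $r_0<\dots<r_k$ be the possible returns, which are the same for all softmax policies. Given $\lambda>0$, set

$$\ell_j=\frac{e^{-\lambda r_{j-1}}-e^{-\lambda r_j}}{r_j-r_{j-1}}\quad(1\le j\le k),\qquad \ell_{k+1}=0,\qquad c_j=\ell_j-\ell_{j+1}>0.$$

> **Algorithm 1: Exponential sweep**
>
> **Input:** $\lambda>0$; step size $\eta$; duration $T$.
>
> Repeat $\lfloor T/\sqrt\eta\rfloor$ times:
> 1. Under the current policy, compute $\beta_j=\mathbb P(R<r_j)+\frac12\mathbb P(R=r_j)$ for $j=1,\dots,k$.
> 2. For $j=1,\dots,k$, take $\lfloor c_j\beta_j/\sqrt\eta\rfloor$ steps of (1) with level $\beta_j$ and step size $\eta$.

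**Theorem 3** (Achievability). *For every MDP, policy $\pi$ and $\varepsilon>0$, there are $\lambda$ and $T$ such that, for all sufficiently small $\eta$, Algorithm 1 ends with $J_\alpha\ge\mathrm{EVaR}_\alpha(R^\pi)-\varepsilon$. If the returns are in $[0,1]$, then the constant level 1 with a sufficiently small step size reaches $J_\alpha\ge\rho_\alpha(R^\pi)-\varepsilon$.*

*Proof sketch (see the full proof in Appendix F).* The iterates track the gradient flow of $-\mathbb Ee^{-\lambda R}$ or of $\mathbb ER$, respectively. Both flows approach the global optimum. ∎

**Corollary 1** (The best guarantee). *For every finitely supported $X$,*

$$\mathcal G(X)=\mathrm{EVaR}_\alpha(X).$$

*If $X$ is supported in $[0,1]$, then also $\mathcal G_{\rm soft}(X)=\rho_\alpha(X)$.*

*Proof.* Combine Theorem 3 with Theorem 1 and Proposition 1, using the monotonicity of $\mathrm{EVaR}_\alpha$ and $\rho_\alpha$. ∎

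**Levels below the target are necessary:** For the constant $X=1-\alpha$, we get $\mathcal G(X)=1-\alpha$ and $\mathcal G_{\rm soft}(X)=0$.

**The logarithm in Theorem 2(a) is tight:** Let $X$ in $[0,1]$ have $\mathrm{CVaR}_\alpha(X)=v>0$, and put $p=\mathbb P(X\le v/2)$. Then $p<\alpha$ and $\alpha v\le pv/2+\alpha-p$, so

$$p\le\alpha\,\frac{1-v}{1-v/2}\le\alpha(1-v/2).$$

Taking $\lambda=\frac2v\ln\frac4{\alpha v}$ gives $\mathbb Ee^{-\lambda X}\le p+e^{-\lambda v/2}\le\alpha(1-v/4)$. Hence

$$\mathrm{EVaR}_\alpha(X)\ge\frac{v^2}{8\ln(4/(\alpha v))}.$$

By Theorem 3, whenever the optimum is at least $1/5$, some schedule reaches $\Omega(1/\log(1/\alpha))$ as $\alpha\to0$.

## 5 Summary and Future Work

For tabular Markov policies, we identified the worst-case value of optimal risk scheduling. It equals the EVaR when all levels are allowed. When only soft levels are allowed and returns are in $[0,1]$, it equals the risk-neutral guarantee.

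The results have three limitations. First, Algorithm 1 uses exact return probabilities and possibly tiny levels, and we give no convergence rate. Second, we do not cover clipped importance weights, which CeSoR uses in its experiments. Clipping biases the effective environment, and such bias may help. Third, we do not cover shared parameters, and Theorems 1 and 2 rely on the policy not observing the bonus. Adding the accumulated reward to the state reveals the bonus in an MDP. It does not do so in a context-MDP where the bonus is a hidden context paid at the end, and there the ceilings persist.

Future work may determine $\mathcal G(X)$ exactly under a prescribed range of returns, and how far a deliberately biased sampler can exceed it.

## A Soft Risk: Proof of Proposition 1

We use the formula $\mathrm{CVaR}_\alpha(X)=\max_b\{b-\mathbb E(b-X)_+/\alpha\}$ (Rockafellar and Uryasev, 2002), whose maximum is attained at $q_\alpha(X)$. For laws on a common interval of length $\Delta$, it implies

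$$|\mathrm{CVaR}_\alpha(X)-\mathrm{CVaR}_\alpha(Y)|\le\frac\Delta\alpha\,\mathrm{TV}(X,Y).\tag{3}$$

If $\mathbb EX=1$, the proposition is trivial. Otherwise, take $0<f<\min(\alpha,1-\mathbb EX)$, and let $Y$ be 0 with probability $f$ and 1 otherwise. Consider a corridor of $L$ states, where *exit* ends the episode with reward $Y$, and choosing *go* $L$ times ends it with reward $X$. This MDP offers $X$.

The law of $R$ is the mixture $(1-p)Y+pX$, where $p=\prod_s(1+e^{-x_s})^{-1}$. Choose $L$ with $f+2^{-L}<\alpha$.

Suppose that all $x_s\le0$. Then $\mathbb P(R<1)\le f+p<\alpha$, so every soft level has $b_m=1$. The update (1) is thus a positive multiple of $\nabla\mathbb ER$. Since $\mathbb EX<1-f=\mathbb EY$, it decreases every $x_s$.

By induction, all $x_s\le0$ throughout training, and (3) gives $J_\alpha\le1-f/\alpha+2^{-L}/\alpha$. Let $L\to\infty$, and then $f\uparrow\min(\alpha,1-\mathbb EX)$. ∎

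In this MDP the state determines the history, so policies with memory do not help.

## B The Side-Door Corridor: Proof of Lemma 1

**Exit laws.** Let $Z_i$ witness $Y_i\succ_NY_{i+1}$ for $1\le i<k$, and let $Z_0=0$. Set $E_0=Y_1$, and $E_i=Y_i$ for $2\le i\le k$. Let $E_1$ be the law $Y_1$ mixed with an atom at 0 of weight $\kappa>0$. Masking consists of finitely many strict inequalities, so for small $\kappa$, $Z_1$ still witnesses $E_1\succ_NE_2$.

The top coefficient in $Y_1\succ_NY_2$ is positive, which forces $F_{Y_1}(M-1)<1$. Hence all $M$ coefficients $\kappa(1-F_{Y_1}(t))$ of $D_{E_0,E_1}$ are positive.

**The MDP.** The corridor consists of segments $0,\dots,k-1$, each with $L$ decision states.

- In segment $i$, *exit* ends the episode with a reward drawn from $E_i$.
- *Go* advances one state with reward 0. At the last state of the corridor, it instead ends the episode with a reward drawn from $E_k$.
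- An initial state with a single action sends the agent to the head of segment $i$ with probability $\nu_i$, and pays a reward drawn from $Z_i$. Here $\nu_0=1-\delta/2$, and $\nu_i=\delta/(2(k-1))$ for $i\ge1$.

The entrances can be padded with single-action states, so that the state also determines the time. Always choosing *go* yields $Y_k$ plus a nonnegative bonus, so the MDP offers $Y_k$.

**Signs of the derivatives.** Let $p_i=\prod_{s\in\text{segment }i}(1+e^{-x_s})^{-1}$ be the probability of crossing segment $i$. If $\max_sx_s\le B$, then $p_i\le\bar p:=(1+e^{-B})^{-L}$.

The law $W_i$ of the reward collected from the head of segment $i$ onward satisfies $W_k=E_k$ and $W_i=(1-p_i)E_i+p_iW_{i+1}$, as mixtures. The law of $R$ is $\sum_j\nu_j\,(Z_j*W_j)$, where $*$ denotes convolution. Differentiating,

$$\sum_{t\ge0}\frac{\partial F_R(t)}{\partial p_i}z^t=\Big(\sum_{j\le i}\nu_j\,p_jp_{j+1}\cdots p_{i-1}\,G_{Z_j}(z)\Big)\,D_{E_i,W_{i+1}}(z).\tag{4}$$

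The coefficients of (4) are polynomials in $p=(p_0,\dots,p_{k-1})$ that do not depend on $L$. At $p=0$, the right side is $\nu_iG_{Z_i}D_{E_i,E_{i+1}}$.

- For $i\ge1$, (4) has degree at most $M+N-1$ in $z$, and all its $M+N$ coefficients are positive at $p=0$.
- For $i=0$, it has degree at most $M-1$, and all its $M$ coefficients are positive at $p=0$.

By continuity, for large $L$ we have $\partial F_R(t)/\partial p_i\ge0$ for all $t$, all $i$ and all $p\in[0,\bar p]^k$. Now

$$\mathbb Eu(R)=u(M+N)-\sum_{t=0}^{M+N-1}\big(u(t+1)-u(t)\big)F_R(t),$$

and each $x_s$ enters only through one $p_i$, which it increases. This proves item 2.

If $L$ is also large enough that $\bar p\le\delta/2$, the episode starts and exits in segment 0 with probability at least $1-\delta$. Given this event, $R$ has law $Y_1$. This proves item 1.

**The ceiling.** The update (2) changes $x_s$ by $2\,\partial\,\mathbb E[u_m(R)]/\partial x_s$. By item 2 and induction, all $x_s$ stay at most 0. Item 1 and (3) give the ceiling. ∎

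## C The EVaR Ceiling: Proof of Theorem 1

We use the following case of Pólya's theorem (1928). *If a real polynomial $D$ of degree $d$ is strictly positive on $[0,\infty)$, then for all large $N$, all $N+d+1$ coefficients of $(1+z)^ND(z)$ are strictly positive.*

**Reduction to integers.** Round $X$ up to the lattice $\frac\varepsilon4\mathbb Z$. This raises its EVaR by at most $\varepsilon/4$, and an MDP that offers the rounded law also offers the original. Let $y$ be the smallest lattice point strictly above the new EVaR. It exceeds the original EVaR by at most $\varepsilon/2$, so it suffices to obtain ceilings arbitrarily close to $y$.

After an increasing affine map, which is undone by rescaling the rewards and shifting the initial one, $X$ is integer-valued with minimum 0 and maximum $n$. Also, $y$ is an integer, and $y>\mathrm{EVaR}_\alpha(X)\ge0$.

**The competing law.** Let $\varphi(z)=G_X(z)-\alpha z^y$. For $z=e^{-\lambda}\in(0,1)$, the inequality $y>-\frac1\lambda\ln(G_X(z)/\alpha)$ says that $\varphi(z)>0$. Moreover, $\varphi(0)=\mathbb P(X=0)>0$ and $\varphi(1)=1-\alpha>0$. Thus $K=\max_{[0,1]}|\varphi'/\varphi|$ is finite, and for $z\in(0,1)$,

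$$\varphi(z)\ge(1-\alpha)e^{-K(1-z)}\ge(1-\alpha)z^K.\tag{5}$$

Choose an integer $M>\max(K,\,y,\,n/(1-\alpha))$. Let $Y$ be $y$ with probability $\alpha$ and $M$ otherwise. Then $\mathrm{CVaR}_\alpha(Y)=y$ and $\mathbb EY>n$.

**Masking.** The polynomial $D=D_{Y,X}$ has degree $M-1$ and leading coefficient $1-\alpha$. It satisfies

$$(1-z)D(z)=G_X(z)-G_Y(z)=\varphi(z)-(1-\alpha)z^M.$$

We check that it is positive on $[0,\infty)$.

- At $z=0$, we have $D(0)=\varphi(0)>0$.
- On $(0,1)$, positivity follows from (5), since $M>K$.
- At $z=1$, we have $D(1)=\mathbb EY-\mathbb EX>0$.
- For $z>1$, Jensen's inequality gives $G_Y(z)\ge z^{\mathbb EY}>z^n\ge G_X(z)$, so $D(z)>0$.

By Pólya's theorem, $Z\sim\mathrm{Binomial}(N,\frac12)$ witnesses $Y\succ_NX$ for large $N$. Apply Lemma 1 with $Y_1=Y$, $Y_2=X$ and $\delta$ small. ∎

## D Bounded Returns: Proof of Theorem 2

In both parts $M=n+1$, and $Y$ is 1 with probability $\alpha$ and $n+1$ otherwise. Thus $\mathrm{CVaR}_\alpha(Y)=1$.

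### D.1 Part (a)

Let $n=\lfloor\log_2(1/\alpha)\rfloor\ge2$. Let $X$ be 0 with probability $\alpha/2$ and $n$ otherwise, so that $\mathrm{CVaR}_\alpha(X)=n/2$. Then

$$D_{Y,X}(z)=\frac\alpha2\big(1-z-\dots-z^{n-1}\big)+(1-\alpha)z^n.$$

Multiply by $\sum_{j=0}^n2^jz^j$, and consider the coefficient of $z^t$.

- For $t\le n$, it is at least $\frac\alpha2\big(2^t-\sum_{j<t}2^j\big)=\frac\alpha2>0$.
- For $n<t\le2n$, it is at least $2(1-\alpha)-\frac\alpha2\,2^{n+1}\ge1-2\alpha>0$.

Hence $Y\succ_nX$. Apply Lemma 1 and divide all rewards by $M+N=2n+1$. The optimum is at least $n/(4n+2)\ge1/5$. The ceiling can be made arbitrarily close to $1/(2n+1)$, which is less than $1/(n+1)\le1/\log_2(1/\alpha)$. ∎

### D.2 Part (b)

Let $X$ be 0 with probability $\alpha/n$ and $n$ otherwise, so that $\mathrm{CVaR}_\alpha(X)=n-1$. The coefficients of $D=D_{Y,X}$ are $\alpha/n$ at $t=0$, then $\alpha/n-\alpha$ for $0<t<n$, and $1-\alpha$ at $t=n$.

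**Splitting $D$.** For $0\le j\le n$, put $a_j=\alpha(2n)^{j-1}17^{j(j-1)/2}$. Then $a_0=\alpha/(2n)$, and $a_j\ge\alpha$ for $j\ge1$. Also $a_{j-1}a_{j+1}=17a_j^2$ for $0<j<n$. Since $2n\le2^n$ and $2\sqrt{17}<9$, we have $a_n\le\alpha\,9^{n(n-1)}\le9^{-n}<1-\alpha$. For $0<j<n$, define

$$T_j(z)=a_{j-1}z^{j-1}-4a_jz^j+a_{j+1}z^{j+1}.$$

The coefficient of $z^t$ in $\sum_jT_j$ is $a_0$ at $t=0$, at most $-2a_t$ for $0<t<n$, and $a_n$ at $t=n$. So all $n+1$ coefficients of $P=D-\sum_jT_j$ are positive. Set $D_j=T_j+P/(n-1)$, so that $D=\sum_jD_j$.

Let $\kappa_j=\sqrt{a_{j+1}/a_{j-1}}$. The nonzero coefficients of $(1+\kappa_jz)T_j$ are

$$a_{j-1},\qquad(\sqrt{17}-4)\,a_j,\qquad\kappa_j(\sqrt{17}-4)\,a_j,\qquad\kappa_ja_{j+1}.$$

They are positive, so all $n+2$ coefficients of $(1+\kappa_jz)D_j$ are positive. Consequently, whenever laws $Y',X'$ have $D_{Y',X'}$ equal to a positive multiple of some $D_j$, we have $Y'\succ_1X'$.

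**The chain.** Obtain $\tilde Y$ and $\tilde X$ by mixing $Y$ and $X$ with the uniform law on $\{0,\dots,M\}$, with weight $\gamma\in(0,1)$. Then $D_{\tilde Y,\tilde X}=(1-\gamma)D$.

Start from the vector $(F_{\tilde Y}(t))_{t<M}$. Add the coefficient vectors of $\frac{1-\gamma}{K}D_1,\dots,\frac{1-\gamma}{K}D_{n-1}$ one at a time, and repeat this round $K$ times. The process ends at $F_{\tilde X}$.

Every intermediate vector is within $O(1/K)$ of the CDF of a mixture of $\tilde Y$ and $\tilde X$. All atoms of such a mixture are at least $\gamma/(M+1)$. Hence, for large $K$, every intermediate vector is itself a CDF, and we obtain a chain $\tilde Y\succ_1\dots\succ_1\tilde X$.

Apply Lemma 1 and divide all rewards by $M+1=n+2$. As $\gamma,\delta\to0$, the offered CVaR tends to $\frac{n-1}{n+2}>1-\frac3n$, and the ceiling tends to $\frac1{n+2}<\frac1n$. ∎

## E Sampled Gradients: Proof of Proposition 2

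**(a)** Suppose $\sum_m\mathbb E\|\xi_m\|^2\le\sigma^2$. Apply Lemma 1 with $B>0$ such that $B^2\ge2\sigma^2/\zeta$; this affects only $L$. For each decision state, consider the martingale

$$S_{m,s}=\sum_{l<m}\big(\xi_l(s,\text{go})-\xi_l(s,\text{exit})\big).$$

Up to and including the first step at which $\max_sx_s>B$, item 2 of the lemma gives $x_s\le S_{m,s}$ for all $s$. So this step can occur only if some $S_{m,s}$ exceeds $B$. By Doob's maximal inequality and a union bound over $s$, the probability is at most $2\sigma^2/B^2\le\zeta$. Otherwise, item 1 applies at every step.

**(b)** The update is $\eta_m/\alpha_m$ times the batch average of $w_i\min(R_i-\hat q,0)\,g_i$. Here $w_i$ is the importance weight and $g_i=\sum_t\nabla\log\pi_\theta(a_{i,t}|s_{i,t})$. The threshold $\hat q$ is the $j$-th smallest return among the reference episodes, for some $j$ fixed before the batch.

*The mean.* A non-reference episode is conditionally independent of $\hat q$ given the past; set $\hat b_i=\hat q$ for it. For a reference episode, the term vanishes if $j=1$. If $j>1$, let $\hat b_i$ be the $(j-1)$-th smallest of the *other* reference returns. When $R_i<\hat b_i$ we have $\hat q=\hat b_i$, and otherwise $\hat q\le R_i$. In both cases,

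$$\min(R_i-\hat q,0)=\min(R_i-\hat b_i,0).$$

Since $\hat b_i$ is conditionally independent of episode $i$ and the weights are exact, the conditional mean of term $i$ is $\nabla\mathbb E_\theta[u(R)]$ with $u(r)=\mathbb E\min(r-\hat b_i,0)$. This $u$ is nondecreasing, so the update is (2) plus a martingale difference.

*The noise.* Different states use disjoint coordinates of $g_i$. A visit to $s$ contributes $2\pi(\text{go}|s)\pi(\text{exit}|s)\le2\pi(\text{exit}|s)$ to $\|g_i\|^2$ in expectation. An episode exits at most once, so $\mathbb E\|g_i\|^2\le2$ for every $L$ and every context distribution.

If $w_i\le W$, $\alpha_m\ge\alpha_{\min}$, and the returns have range $\Delta$, then

$$\sum_m\mathbb E\|\xi_m\|^2\le2\,(W\Delta/\alpha_{\min})^2\sum_m\eta_m^2.$$

This bound does not depend on $L$, so part (a) applies. ∎

## F Achievability: Proof of Theorem 3

### F.1 Convergence of the Gradient Flow

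**Lemma 2.** *Let $u(r)=-e^{-\lambda r}$ with $\lambda>0$, or $u(r)=r$, and let $U(\theta)=\mathbb E_\theta u(R)$. Along the flow $\dot\theta=\nabla U(\theta)$, we have $U\to\max_\pi\mathbb E\,u(R^\pi)$.*

*Proof.* The field $\nabla U$ is smooth and bounded, so the flow exists for all time. Discard unreachable states.

Let $V(s)$ and $Q(s,a)$ be the expected utility of the reward collected from $s$ and from $(s,a)$ onward, and let $A=Q-V$. These are uniformly bounded. In the exponential case, $Q(s,a)=\mathbb E[e^{-\lambda r}V(s')]$, and we set

$$d(s)=\mathbb E\big[e^{-\lambda\cdot(\text{reward before }s)}\,\mathbf 1\{s\text{ is visited}\}\big]>0.$$

In the linear case, $Q(s,a)=\mathbb E[r+V(s')]$, and $d(s)$ is the probability of visiting $s$. Since no state is visited twice, in both cases

$$\dot\theta(s,a)=d(s)\,\pi(a|s)\,A(s,a).\tag{6}$$

In particular, $\sum_a\theta(s,a)$ is conserved.

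*Step 1: the values converge.* The same calculation, started from $s$, shows that $\partial V(s)/\partial\theta(s',a)$ is a nonnegative multiple of $A(s',a)$. By (6), $V(s)$ is nondecreasing in time. Hence $V,Q,A$ have limits $V^\infty,Q^\infty,A^\infty$.

*Step 2: $\int_0^\infty d(s)\pi(a|s)\,dt=\infty$ for all $s,a$.* We use induction along a topological order. Either $s$ is an initial state, and $d(s)$ is bounded below, or $d(s)\ge c\,d(s')\pi(a'|s')$ for a predecessor $(s',a')$ and a constant $c>0$. In both cases $\int d(s)\,dt=\infty$.

Drop $s$ from the notation, and suppose that $\int d\,\pi_a\,dt<\infty$ for some $a$. By (6), $\theta_a$ is bounded. For any action $b$, whenever $\theta_b\le\inf_t\theta_a$ we have $\pi_b\le\pi_a$, so $|\dot\theta_b|$ is at most a constant times the integrable function $d\,\pi_a$. Thus every $\theta_b$ is bounded below. Their sum is conserved, so all are bounded. Then $\pi_a$ is bounded away from 0, which contradicts $\int d\,dt=\infty$.

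*Step 3: $A^\infty\le0$.* Suppose that $A^\infty_a>0$ at some state. By (6) and Step 2, $\theta_a\to\infty$. Consider another action $b$ at this state.

- If $A_b^\infty>0$, then eventually $\pi_bA_b>0$.
- If $A_b^\infty<0$, then $\theta_b$ eventually decreases, so $\pi_b=o(\pi_a)$.
- If $A_b^\infty=0$, then at late times $\theta_b-\theta_a$ has a negative derivative whenever it is zero. So either $\theta_b\le\theta_a$ at all late times, in which case $\pi_bA_b=o(\pi_a)$, or $\theta_b>\theta_a$ at all late times.

Let $I$ be the set of actions in the very last case. At late times,

$$\sum_{b\notin I}\pi_bA_b\ge\pi_a\big(A_a^\infty-o(1)\big)>0.$$

Since $\sum_b\pi_bA_b=0$, the set $I$ is nonempty, and $\sum_{b\in I}\theta_b$ eventually decreases. This contradicts $\theta_b>\theta_a\to\infty$ for $b\in I$.

We conclude that $V^\infty(s)\ge Q^\infty(s,a)$ for all $s,a$. The recursion for $Q$ is monotone in $V$, so backward induction shows that $V^\infty$ dominates the value function of every policy. ∎

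### F.2 Tracking the Flow

If only one return is possible, there is nothing to prove. Otherwise, choose $\lambda$ that attains the supremum in $\mathrm{EVaR}_\alpha(R^\pi)$ up to $\varepsilon/3$, and let $U=-\mathbb Ee^{-\lambda R}$. By Lemma 2, there is a time $T$ at which the flow from $\theta_0$ satisfies

$$-\frac1\lambda\ln\frac{-U(\theta(T))}{\alpha}\ \ge\ \mathrm{EVaR}_\alpha(R^\pi)-\frac{2\varepsilon}3.$$

The left side is continuous in $\theta$ and is a lower bound on $J_\alpha$. It therefore suffices to show that the output of Algorithm 1 tends to $\theta(T)$ as $h=\sqrt\eta\to0$.

The function $\sum_jc_j\min(r,r_j)$ has slope $\ell_i$ on $(r_{i-1},r_i)$. On the possible returns, it thus equals $-e^{-\lambda r}$ up to an additive constant, and

$$\nabla U=\sum_jc_j\nabla\mathbb E\min(R,r_j).$$

The gradients $\nabla\mathbb E\min(R,r_j)$ are uniformly bounded. Hence each step at level $\beta_j$ has length $O(h^2/\beta_j)$, and a sweep moves $\theta$ by $O(h)$. All $\lfloor T/h\rfloor$ sweeps thus stay in a compact set that does not depend on $h$.

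On this set, the probabilities $\mathbb P(R=r_j)$ are Lipschitz and bounded away from 0. So for small $h$, the $\beta_j$-quantile remains $r_j$ throughout the sweep in which $\beta_j$ was computed. A sweep starting at $\theta$ therefore ends at

$$\theta+\sum_j\Big\lfloor\frac{c_j\beta_j}h\Big\rfloor\frac{h^2}{\beta_j}\big(\nabla\mathbb E_\theta\min(R,r_j)+O(h)\big)=\theta+h\nabla U(\theta)+O(h^2).$$

This is Euler's scheme with a uniform local error of $O(h^2)$. By the discrete Grönwall inequality, its output tends to $\theta(T)$.

Finally, at level 1 the threshold in (1) is $r_k$, so (1) is exactly Euler's scheme for the flow of $\mathbb ER$. By Lemma 2, with a small enough step size it reaches $\mathbb ER\ge\mathbb ER^\pi-\alpha\varepsilon$. For returns in $[0,1]$, this gives $J_\alpha\ge\rho_\alpha(R)\ge\rho_\alpha(R^\pi)-\varepsilon$. ∎
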